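# Exact Log-log Slopes for Evolution Strategies in Noisy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study evolution strategies under additive noise of constant variance, when each individual of iteration $n$ is evaluated $r_n$ times. Astete-Morales, Liu and Teytaud proved log-log convergence on $\|x\|^p$, with high probability, for scale invariant step-sizes and $r_n=\lceil K\zeta^n\rceil$ with unspecified large constants. We determine the slopes, for adaptive step-sizes and for a class of functions that includes all smooth strongly convex ones. Under explicit conditions on the strategy, we show that (i) the slope of the distance to the optimum is $-\frac1{2p}$ almost surely, for every $K$ and every $\zeta>1$ up to a threshold; (ii) the rule $r_n=\lceil\exp(n^{2/3})\rceil$ has this slope with no tuning; (iii) the polynomial rule $r_n=\lceil Kn^\zeta\rceil$ has slope $-\frac{\zeta}{2p(\zeta+1)}$ in probability, and converges if and only if random selection gives the log step-size a nonnegative drift. This answers the main open question of that paper and corrects the slope conjectured there. It also proves a conjecture of Astete-Morales, Cauwet and Teytaud.

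## 1 Introduction

We begin with the noise model and the notions of slope, then review earlier work and summarize the results. Throughout, $\log$ is the natural logarithm, $t^\pm=\max(\pm t,0)$, and $\mathbb E_n$ is expectation given the past at the start of iteration $n$. Positive constants $c,C$ may change from line to line and never depend on $n$ or on the current state.

**Noisy optimization.** An evaluation at $x\in\mathbb R^d$, $d\ge2$, returns $f(x)$ plus an independent standard Gaussian variable. The optimum is at $0$, and $f(x)$ is of order $\|x\|^p$ for some $p>0$. An evolution strategy (ES) averages $r_n$ evaluations of each of its $\lambda$ individuals before ranking them. After $n$ iterations it has used $e_n=\lambda(r_1+\dots+r_n)$ evaluations.

**Log-log scale: typical and uniform slopes.** The slope is the limit of $\log\|x_n\|/\log e_n$. We call the limit in probability the *typical* slope and the almost sure upper limit the *uniform* slope. A slope $-\frac1{2p}$ for the distance is a slope $-\frac12$ for the simple regret $f(x_n)$.

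**Classification of earlier results.** Three groups of results are relevant.

- *Evolution strategies with resampling.* The closest work is [1]. It makes $r_n$ so large that, with high probability, no misranking ever occurs, and it also treats rules depending on the step-size. For polynomial rules it gives experiments and conjectures the slope $-\frac1{2p}$. A wide family of ES without large mutations cannot beat the regret slope $-\frac12$ [2]. That some resampling rule attains it is Conjecture 2 of [3].
- *Other noisy algorithms.* A dedicated estimation of distribution algorithm reaches $-\frac1{2p}$ [4], and methods sampling far from the optimum can be faster [5, 6]. Polynomial and geometric sample sizes are compared in [7] for fixed-point and gradient recursions. Such recursions have no step-size driven by noisy ranks, which is the main difficulty here.
- *Noise-free theory.* Linear behavior of ES has been established by Markov chain methods [8, 9, 10] and by drift analysis [11].

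**Rules considered in this paper.** For any $K>0$ we consider:

- (Exp) $r_n=\lceil K\zeta^n\rceil$ with $\zeta>1$;
- (Int) $r_n=\lceil K\exp(n^\gamma)\rceil$ with $\frac12<\gamma<1$;
- (Pol) $r_n=\lceil Kn^\zeta\rceil$ with $\zeta>0$.

**Overview of the paper.** We allow misrankings, and show that the search tracks the length $r_n^{-1/(2p)}$ at which signal and noise are comparable. Theorem 1 gives the exact slopes in the scale invariant case. Theorem 2, the main result, treats adaptive step-sizes; its polynomial part is proved in Section 3. Section 4 gives two classical strategies for which all its hypotheses hold.

We borrow Hajek's drift method [13] and potentials of the form "log-distance plus step-size penalty" [11]. The compactness argument of Lemma 3 follows the average Lyapunov functions of persistence theory [14]. The random walk of self-adaptive step-sizes under strong noise was described in [12].

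## 2 Theoretical analysis: non-adaptive rules reach the slope $-1/(2p)$

Section 2.1 fixes the setting. Section 2.2 treats scale invariant step-sizes, and Section 2.3 adaptive ones.

### 2.1 Preliminary: algorithms, functions and a single iteration

A strategy is specified by a random element $\xi$. It consists of mutations $u_1,\dots,u_\lambda\in\mathbb R^d$, with $\lambda\ge2$, and of a move $M_\pi\in\mathbb R^d$ and a factor $\Gamma_\pi>0$ for each ranking $\pi$.

> **Algorithm 1.** An ES with resampling.
>
> Input: $x_1\ne0$ and $\sigma_1>0$. For $n=1,2,\dots$:
> 1. Draw an independent copy of $\xi$.
> 2. Evaluate each $x_n+\sigma_nu_j$ exactly $r_n$ times. Let $\pi$ rank the averages.
> 3. Set $x_{n+1}=x_n+\sigma_nM_\pi$ and $\sigma_{n+1}=\sigma_n\Gamma_\pi$.

We make three standing assumptions.

- The $\|u_j\|$ and $\|M_\pi\|$ have all moments. The $\Gamma_\pi^{\pm1}$ have a moment of order $15+6p$.
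- The $u_j$ are independent with bounded densities, except that one of them may be identically $0$.
- Applying one rotation to all $u_j$ and $M_\pi$ preserves the law of $\xi$. At least one $M_\pi$ is unbounded.

A family $\mathcal F$ of functions is *admissible* if:

- each $f\in\mathcal F$ has $f(0)=0$, and on $\mathbb R^d\setminus\{0\}$ is $C^1$ with $f>0$ and $\nabla f\neq0$;
- $\mathcal F$ is stable under $f\mapsto f_t=t^{-p}f(t\,\cdot)$ for all $t>0$;
- $\mathcal F$ is compact for $C^1$ convergence on compact subsets of $\mathbb R^d\setminus\{0\}$.

Then $c\|x\|^p\le f(x)\le C\|x\|^p$ on $\mathcal F$. A single positive $p$-homogeneous function that is $C^1$ off $0$, such as $\|x\|^p$, forms an admissible family. By Arzelà–Ascoli, so do all functions with minimum $f(0)=0$ and given constants of strong convexity and of Lipschitz continuity of the gradient, with $p=2$.

**Coordinates.** Put $\ell_n=r_n^{-1/(2p)}$ and $\Delta_n=\log(\ell_n/\ell_{n+1})\ge0$. Then $\Delta_n\to\beta$, where $\beta=\frac{\log\zeta}{2p}$ for (Exp) and $\beta=0$ otherwise. We have $\log e_n\sim\log r_n$ for (Exp) and (Int), and $\log e_n\sim(\zeta+1)\log n$ for (Pol). Dropping the index $n$, define
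$$R=\|x\|+\sigma,\qquad \rho=\sigma/R,\qquad w=-\log\rho,\qquad y=\log(R/\ell),$$
$$s=py^+-w,\qquad \omega=\min(1,e^{s/2}).$$
Note that $\rho\le\omega^2$, and that $\rho e^{py}\le e^s$ with equality when $y\ge0$. Also $s>0$ implies $y>0$.

A prime denotes the value after one iteration *with $\ell$ held fixed*, and $\delta X=X'-X$. The actual next state is obtained by then adding $\Delta_n$ to $y$.

The *shape* $z=(f_R,x/R,\rho)$ belongs to the compact space
$$\mathcal Z=\{(f,x,\rho)\in\mathcal F\times\mathbb R^d\times[0,1]:\|x\|+\rho=1\}.$$
On $\mathcal Z$, put $\varphi_j=(f(x+\rho u_j)-f(x))/\rho$, extended by $\nabla f(x)\cdot u_j$ on $\partial\mathcal Z=\{\rho=0\}$. The algorithm ranks the numbers
$$\rho e^{py}\varphi_j(z)+\mathcal N_j,\tag{1}$$
where the $\mathcal N_j$ are independent standard Gaussian variables.

Let $\pi^*$ be the *true* ranking, that of the $\varphi_j$. Let $\pi^0$ be the *blind* ranking, that of the $\mathcal N_j$, and let $\eta=\min_{i\ne j}|\mathcal N_i-\mathcal N_j|$. Then $\xi,\pi^0,\eta$ are independent, $\pi^0$ is uniform, $\eta$ is unbounded, and $\mathbb P(\eta\le t)\le Ct$. Put
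$$M^0=M_{\pi^0},\qquad D=\log\Gamma_{\pi^0},\qquad b=\mathbb ED,\qquad m(t)=\mathbb E\log^+(t\|M^0\|).$$
We have $m(t)>0$ for $t>0$. Since $d\geq 2$, the function $\log\|\cdot\|$ is subharmonic. Its mean over a sphere centered at $x$ is symmetric in $\|x\|$ and the radius. Hence
$$\mathbb E\log\|x+\sigma M^0\|\ge\mathbb E\log\max(\|x\|,\sigma\|M^0\|)=\log\|x\|+m(\sigma/\|x\|).\tag{2}$$

**Lemma 1.** *Let $J=2+\max_{j,\pi}(\|u_j\|,\|M_\pi\|,\Gamma_\pi,1/\Gamma_\pi)$ and $W=C_1J^{5+2p}$, so that $\mathbb EW^3<\infty$. For a suitable $C_1\ge1$:*

*(i) If $\eta>\rho e^{py}W$, then $\pi=\pi^0$.*

*(ii) $\mathbb P(\pi\ne\pi^*)\to0$ as $\rho e^{py}\to\infty$, uniformly in $z$.*

*(iii) For every ranking, $|\delta y|$ and $\rho'$ are at most $\rho W$, while $|\delta y|$ and $|\delta s|$ are at most $\log W$. Moreover $|\delta s-\log\Gamma_\pi|\le(1+p)\rho W$.*

*(iv) $\mathbb E|\delta(s^-)+D|\le C\omega^2$.*

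**Proof.** (i) If $\rho(1+\|u_j\|)\le\frac12$, the mean value theorem gives $|\varphi_j|\le C\|u_j\|$. Otherwise $1/\rho\le2(1+\|u_j\|)$, so $|\varphi_j|\le C(1+\|u_j\|)^{p+1}$. Thus $|\varphi_i-\varphi_j|\le W$, and (1) gives the claim.

(ii) For each $\xi$, the $\varphi_j$ are continuous on $\mathcal Z$. For each $z$ they are almost surely distinct, since level sets of $f$ and hyperplanes are null sets. So if $z_k\to z$ and $t_k\to0$, then $\mathbb P(\min_{i\ne j}|\varphi_i(z_k)-\varphi_j(z_k)|\le t_k)\to0$. Conclude by compactness and (1).

(iii) The triangle inequality gives
$$R'/R\le1+\rho(\|M_\pi\|+\Gamma_\pi),\qquad R/R'\le1+\rho'(\|M_\pi\|+1)/\Gamma_\pi.$$
Both bounds are at most $J^2$. So $\rho'=\rho\Gamma_\pi R/R'\le\rho J^3$ and $|\delta y|\le\min(\rho J^5,2\log J)$. Finally, $\delta s=\log\Gamma_\pi-\delta y+p\,\delta(y^+)$.

(iv) This is clear for $s\ge0$. For $s<0$ we have $\delta(s^-)=-\delta s+(s')^+$, and $(s')^+\le e^{s'}\le e^sW$. Also $|\delta s-D|\le(1+p)\rho W+2\log W\cdot1_{\pi\ne\pi^0}$. By (i), $\mathbb P(\pi\ne\pi^0\mid\xi)\le Ce^sW$. □

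**Lemma 2 (after Hajek [13]).** *Let $(X_n)$ be adapted, with $X_1$ deterministic and $\mathbb E_ne^{c|X_{n+1}-X_n|}\le C$. Let $\epsilon_n\in[c/n,1]$ be nonincreasing. Suppose that, for some $A$ and all large $n$, $\mathbb E_n(X_{n+1}-X_n)\le-\epsilon_n$ on $\{X_n\ge A\}$. Then $\mathbb Ee^{c\epsilon_nX_n}\le C\epsilon_n^{-2}$. In particular, almost surely $X_n\le C\epsilon_n^{-1}\log n$ for large $n$.*

**Proof.** Fix $n$ and let $t=c\epsilon_n$ with $c$ small. The inequality $e^v\le1+v+v^2e^{|v|}$ gives $\mathbb E_ke^{tX_{k+1}}\le(1-t\epsilon_n/2)e^{tX_k}+C$ for $n_0\le k<n$. Iterate, then apply Markov's inequality and Borel–Cantelli. □

### 2.2 Scale invariant case, with arbitrary parameters

In this section $f(x)=\|x\|^p$, and the step-size update is replaced by $\sigma_n=\chi\|x_n\|$ for a constant $\chi>0$. Write $I_\pi=\log\|\hat x+\chi M_\pi\|$ with $\hat x=x/\|x\|$, and $I=I_{\pi^*}$. Without noise, $\log\|x_n\|$ is a random walk with steps distributed as $I$. So linear convergence, the hypothesis of [1, Theorem 1], means that $a:=-\mathbb EI>0$. Let
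$$\theta=\sup\{t\ge0:\mathbb Ee^{tI}\le1\}\in(0,\infty].$$

**Theorem 1.** *Assume scale invariance and $a>0$.*

*(a) Under (Exp), almost surely*
$$\frac{\log\|x_n\|}{\log e_n}\to-\min\Big(\frac1{2p},\frac a{\log\zeta}\Big).$$
*Under (Int), the almost sure limit is $-\frac1{2p}$.*

*(b) Under (Pol), the typical slope is $-\frac\zeta{2p(\zeta+1)}$, and almost surely*
$$\limsup_n\frac{\log\|x_n\|}{\log e_n}=-\frac{\zeta}{2p(\zeta+1)}+\frac1{\theta(\zeta+1)}.$$

**Remarks.** (i) The proof in [1] requires $\log\zeta>2pa$. This is exactly the range where the slope is worse than $-\frac1{2p}$.

(ii) Under (Pol) with $\zeta<2p/\theta$, the parent tends to $0$ in probability but is almost surely unbounded.

**Proof of Theorem 1.** Here $\rho$ is constant, $\log\|x_n\|=y_n+\log\ell_n+O(1)$, and $y_{n+1}-y_n=\Delta_n+I_\pi$.

**Step 1: drift.** The variables $I_\pi^+$ have all exponential moments. When $M_\pi\ne0$, its direction is uniform and $e^{I_\pi}\ge|\sin\angle(\hat x,M_\pi)|$. So $\mathbb Ee^{-I_\pi/2}<\infty$. By Lemma 1 and (2), the conditional mean of $I_\pi$ tends to $-a$ as $y\to+\infty$, and to a limit at least $m(\chi)>0$ as $y\to-\infty$.

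**Step 2: first bounds.** Lemma 2 applied to $-y_n$ shows that $(y_n^-)$ is tight and that $y_n\ge-C\log n$ eventually. If $\beta<a$, it applies to $y_n$ too, so $(y_n)$ is tight and $y_n=O(\log n)$. If $\beta\ge a$, applying it to $y_n-(\beta-a+\epsilon)n$ gives $\limsup y_n/n\le\beta-a$. This proves (a) for $\beta\le a$, and gives the typical slope in (b).

**Step 3: reaching a level.** For each $B$, from any state and time, $y$ reaches $[B,\infty)$ within $C_B(1+y^-)$ iterations with probability at least $c_B>0$.

Indeed, $y^-$ has drift at most $-c$ below some level $-A$, so $[-A,\infty)$ is reached in mean time at most $C(1+y^-)$. Next, the event $\{\chi\|M^0\|\ge3,\ \eta>e^{pB}W\}$ has positive probability. When $y\le B$, it increases $y$ by at least $\log2$.

**Step 4: the case $\beta>a$.** Fix $0<\epsilon<\beta-a$. For large $n$, the drift of $y$ is at least $\beta-a-\epsilon$ above some level $B$. There $e^{-ty_n}$ is a supermartingale for some small $t>0$. From above $B+(\log2)/t$, the process therefore stays above $B$ forever with probability at least $\frac12$.

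By Step 3, the conditional probabilities of the event "$y_n\ge B$ eventually" are bounded below. By Lévy's zero-one law, this event is almost sure. The martingale law of large numbers now gives $\liminf y_n/n\ge\beta-a-\epsilon$. This completes (a).

**Step 5: the uniform slope.** We must show that $\limsup y_n/\log n=1/\theta$ under (Pol). For $0<t<\theta$ we have $\mathbb Ee^{tI}<1$. By Lemma 1(ii), $\mathbb E_ne^{ty_{n+1}}\le(1-c)e^{ty_n}+C$ for large $n$. So $\mathbb Ee^{ty_n}$ is bounded, and Borel–Cantelli gives $\limsup y_n/\log n\le1/t$.

If $\theta=\infty$, the lower bound follows from tightness. Otherwise $\mathbb Ee^{\theta I}=1$ and $v=\mathbb E[Ie^{\theta I}]>0$. For independent copies $I_j$ of $I$, Cramér's theorem [16] gives
$$\tfrac1k\log\mathbb P(I_1+\dots+I_k\ge kv)\to-\theta v.$$
Fix $\theta<\theta_1<\theta_2$, and fix $k$ for which this probability exceeds $2e^{-\theta_1kv}$. By Lemma 1(ii), if $B\geq0$ is large, then $k$ iterations started above $B$ raise $y$ by at least $kv$ with probability at least $e^{-\theta_1kv}$.

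Cut each dyadic interval $[n,2n)$ into blocks of $C'\log n$ iterations, with $C'$ large. Consider a block starting with $y\ge-C\log(2n)$. By Step 3 and repeated use of the last estimate, $y$ reaches $(\log n)/\theta_2$ during the block with conditional probability at least $cn^{-\theta_1/\theta_2}$. By Step 2, these conditional probabilities almost surely have an infinite sum. The conditional Borel–Cantelli lemma gives $\limsup y_n/\log n\ge1/\theta_2$. □

### 2.3 Extension: adaptive step-sizes and general functions

We return to Algorithm 1 and an admissible family $\mathcal F$. Both hypotheses below concern the algorithm *without noise*.

- **(H1) Linear convergence.** There is $a>0$ such that $\limsup\frac1n\log R_n\le-a$ almost surely, for every $f\in\mathcal F$ and every start in $\mathbb R^d\times(0,\infty)$.
- **(H2) Step-size increase on linear functions.** We have $g:=\mathbb E\log\Gamma_\pi>0$ when $\pi$ ranks the $u_j$ by a nonzero linear form.

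By isotropy, $g$ does not depend on the form. Note that (H2) implies $\mathbb P(D>0)>0$. Recall that $b$ is the mean change of $\log\sigma$ under random selection.

**Theorem 2.** *Assume (H1) and (H2), and let $f\in\mathcal F$.*

*(a) Let $b\ge0$. Under (Int), and under (Exp) with $\log\zeta\le2pa$,*
$$\frac{\log R_n}{\log e_n}\to-\frac1{2p}\quad\text{almost surely.}$$
*Under (Exp) with $\log\zeta>2pa$, the upper limit is almost surely at most $-a/\log\zeta$.*

*(b) Let $b\ge0$. Under (Pol), the sequence $\log(R_nr_n^{1/(2p)})$ is tight. In particular,*
$$\frac{\log R_n}{\log e_n}\to-\frac\zeta{2p(\zeta+1)}\quad\text{in probability.}$$
*Almost surely, all limit points lie within $C_0/(\zeta+1)$ of this value, where $C_0$ depends only on the strategy and on $\mathcal F$.*

*(c) Let $b<0$. If $\limsup\frac1n\log r_n<2|b|$, as under (Int) and (Pol), then with positive probability $x_n$ converges to a point other than the optimum.*

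**Remarks.** (i) Corollary 1 transfers these slopes to the evaluated points.

(ii) For log-normal self-adaptation, as in the experiments of [1], $b=0$ if the selected step-sizes are averaged geometrically. By Jensen's inequality, $b\ge0$ if they are averaged arithmetically.

The proof uses two potentials. The first concerns the noise-free algorithm. Put $\kappa=a/g$.

**Lemma 3.** *For $0<a'<a$ there is a continuous function $\psi$ on $\mathcal Z$, vanishing near $\partial\mathcal Z$, such that $U=\log R+\kappa w+\psi(z)$ has drift at most $-a'$ in every state under the true ranking.*

**Proof.** Under the true ranking, the shape moves from $(f,x,\rho)$ to
$$\Big(f_t,\ \frac{x+\rho M_{\pi^*}}t,\ \frac{\rho\Gamma_{\pi^*}}t\Big),\qquad t=\|x+\rho M_{\pi^*}\|+\rho\Gamma_{\pi^*}.$$
This defines a kernel $P$ on $\mathcal Z$ that fixes each point of $\partial\mathcal Z$. At each $z$, the ranking $\pi^*$ is almost surely locally constant. Hence $P$ preserves continuity, and the drift
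$$h(z)=\mathbb E[(1+\kappa)\log t-\kappa\log\Gamma_{\pi^*}]$$
of $\log R+\kappa w$ is continuous. It equals $-a$ on $\partial\mathcal Z$. Put $h_T=\sum_{k<T}P^kh$.

The drift of $w$ is likewise continuous and equals $-g$ on $\partial\mathcal Z$. By Lemma 2, $\mathbb Ew_n$ is bounded along any noise-free run. The sequence $\frac1n\log R_n$ is bounded in $L^2$, so (H1) gives $\limsup\frac1n\mathbb E\log R_n\le-a$. Thus $\limsup_Th_T(z)/T\le-a$ for all $z\in\mathcal Z$.

Fix $a'<a_2<a_1<a$. By continuity and compactness, there is a bounded measurable $T(z)\geq1$ with $h_{T(z)}(z)<-a_1T(z)$. Cut a trajectory into consecutive pieces of these lengths. Optional stopping gives $h_T\le-a_1T+C$ for all $T$, so $h_T\le-a_2T$ for one fixed $T$.

Since $h+Ph_k=h_{k+1}$, the function $\psi_0=\frac1T\sum_{k<T}h_k$ satisfies
$$h+P\psi_0-\psi_0=h_T/T\le-a_2.$$
It is continuous, and constant on $\partial\mathcal Z$. Subtract this constant. Then cut the function off near $\partial\mathcal Z$, changing it by at most $(a_2-a')/2$. □

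The second potential works at every noise level. Put $q=\kappa+2/p$.

**Lemma 4.** *Let $b\ge0$ and $0<a'<a$. For every large enough $L$, there are $A>0$ and a function $H(z,y)$, independent of the resampling rule, with the following properties. Write $H^*=H+qs^-$ and $\mathcal C=\{|y|\le A,\ w\le A\}$.*

*(i) $1+|y|\le H\le C(1+|y|)$ and $|\delta H|\le C\min(\omega W,\log W)$.*

*(ii) Outside $\mathcal C$, $\mathbb E\,\delta H\le-c\,\omega$.*

*(iii) Outside $\mathcal C$, $\mathbb E\,\delta H^*\le-a'$ if $s\ge-L$, and $\mathbb E\,\delta H^*\le-qb$ if $s<-L$.*

*(iv) At fixed $z$, $H$ and $H^*$ are Lipschitz in $y$, uniformly in $z$. Almost everywhere $\partial_yH^*\le1$, and $\partial_yH^*\le-1$ where $s<0$.*

**Proof.** Choose $\epsilon>0$ with $a'+3\epsilon<a$, and take $\psi$ from Lemma 3 for the rate $a'+3\epsilon$. All limits below are uniform in the other coordinates.

**Step 1: strong signal and strong noise.** Put
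$$U_0=(1+\kappa p)y^+-\kappa s^++\psi,\qquad V=U_0-\omega,\qquad V^*=V+qs^-.$$
Lemma 1(iii), together with $|\psi|\le C\rho$ and $s^+\le e^s$, gives $|\delta U_0|\le C\min(\omega^2W,\log W)$.

Where $s>0$, both $V$ and $V^*$ equal $U-\log\ell-1$. As $s\to+\infty$, the event $\{\pi=\pi^*,\ s'>0\}$ has probability tending to $1$. So, for large $L$,
$$\mathbb E\,\delta V,\ \mathbb E\,\delta V^*\le-a'-2\epsilon\qquad(s\ge L).\tag{3}$$

As $s\to-\infty$, Lemma 1 gives $\delta s-D\to0$ in probability, and $\omega'/\omega\le W$. Therefore
$$\mathbb E\,\delta\omega/\omega\to\mathbb Ee^{D/2}-1=:3c_1.$$
We have $c_1>0$ because $b\ge0$ and $D$ is not identically zero. By Lemma 1(iv), for large $L$,
$$\mathbb E\,\delta V\le-2c_1\omega,\qquad\mathbb E\,\delta V^*\le-2c_1\omega-qb\qquad(s<-L).\tag{4}$$

Finally, $\mathbb E\,\delta s\to g$ when $s$ and $w$ both tend to $+\infty$. So there is $\tau>0$ such that, for large $L$,
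$$\mathbb Ee^{-\tau\delta s}\le1\qquad(s\ge L,\ w\ge L).\tag{5}$$

**Step 2: the intermediate range.** For small $c_0>0$ and large $W_0$, the event $\{D\ge2c_0,\ W\le W_0,\ \eta>e^LW_0\}$ has probability at least $c_0$. By Lemma 1, there is $A_0\ge L$ such that $\mathbb P(\delta s\ge c_0)\ge c_0$ whenever $s\le L$ and $w\ge A_0$.

Choose $B\ge1$ with $c_0e^{Bc_0}\ge2$, and put $s_1=L+c_0$. Define a bounded increasing function $\phi$ by $\phi(-\infty)=0$ and the derivative
$$\dot\phi(s)=\min\big(e^{B(s-s_1)},\,e^{-\tau(s-s_1)}\big).$$
Let $w\ge A_0$. If $s\le L$, then $\mathbb E\phi(s')\ge c_0\phi(s+c_0)\ge2\phi(s)$. Since $e^{\tau s}\dot\phi(s)$ is nondecreasing, we also always have
$$\delta\phi\ge\dot\phi(s)\,(1-e^{-\tau\delta s})/\tau.$$
By (5), this gives $\mathbb E\,\delta\phi\ge0$ for $s\ge L$. Thus, on $\{w\ge A_0\}$, the drift of $\phi$ is nonnegative, and it is at least $\phi(-L)>0$ when $|s|\le L$.

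The drifts of $V$ and $V^*$ are bounded. Choose $Q>0$ so that $V-Q\phi$ and $V^*-Q\phi$ have drift at most $-a'-\epsilon$ on $\{|s|\le L,\ w\ge A_0\}$. Then choose $L_1>L$ such that $Q\,\mathbb E|\delta\phi|\le\epsilon$ for $s\ge L_1$.

Put $A_1=\max(A_0,(A_0+L_1)/p)$. If $\max(y,w)\ge A_1$, then $s\ge L_1$ or $w\ge A_0$. Combining this with (3) and (4), we obtain:

(★) On $\{\max(y,w)\ge A_1\}$, the drifts of $V-Q\phi$ and $V^*-Q\phi$ are at most $-a'-\epsilon$ when $s\ge-L$. They satisfy the respective bounds (4) when $s<-L$.

**Step 3: states far below the noise scale.** Let $N=\max(\|x\|,\nu\sigma)$ with $0<\nu<1$. Under the blind ranking, (2) gives $\mathbb E\,\delta\log N\ge m(\rho)$ if $\|x\|\ge\nu\sigma$. If $\|x\|<\nu\sigma$, then
$$N'/N\ge\max(\|M^0\|/\nu-1,\ e^D).$$
The mean logarithm of the right side tends to infinity as $\nu\to0$. Fix $\nu$ so that it is at least $m(1)$. The blind drift of $\log N$ is then at least $m(\rho)$ everywhere.

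Put $G=\log^+(\ell/N)$. The quantity $\log(N/R)=\log\max(1-\rho,\nu\rho)$ is a bounded, nonpositive, Lipschitz function of $\rho$. Hence
$$y^-\le G\le y^-+C,\qquad|\delta G|\le C\min(\rho W,\log W).$$
As $y\to+\infty$, $\mathbb P(\delta G\ne0)\to0$, so $\mathbb E\,\delta G\le o(1)\rho$. As $y\to-\infty$, $\mathbb P(\pi=\pi^0,\ N'<\ell)\to1$, so $\mathbb E\,\delta G\le-m(\rho)+o(1)\rho$. In all states, $\mathbb E\,\delta G\le C\rho\le Ce^{-w/2}\omega$. Therefore, outside $\mathcal C$,
$$\mathbb E\,\delta G\le-m(\rho)1_{y<-A}+o(1)\,\omega\qquad\text{as }A\to\infty.\tag{6}$$

**Step 4: assembling.** Let $C_2\geq0$ bound the drifts of $V-Q\phi$ and $V^*-Q\phi$. Choose $Q_1\ge1$ with $Q_1m(e^{-A_1})\ge C_2+a'+qb+\epsilon$. Then choose $A\ge A_1$ so that $Q_1$ times the $o(1)$ in (6) is at most $\min(\epsilon,c_1)$. Set
$$H=V-Q\phi(s)+Q_1G+C_3,$$
with $C_3$ large.

Consider a state outside $\mathcal C$. If $\max(y,w)\ge A_1$, then (ii) and (iii) follow from (★) and (6). Otherwise $y<-A$ and $\rho>e^{-A_1}$, and they follow from (6) and the choice of $Q_1$.

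Property (i) follows from $s^+\le py^+$, $\phi\le C\omega$, $\omega'\le\omega W$, and the bounds on $U_0$ and $G$.

For (iv), each term is Lipschitz in $y$. The part $-\omega-Q\phi+Q_1G$ is nonincreasing in $y$, with slope $-Q_1$ for $y<0$. The part $U_0+qs^-$ has slope $0$ for $y<0$, slope $1+\kappa p-qp=-1$ for $s<0<y$, and slope $1$ for $s>0$. □

**Proof of Theorem 2(a).** Take $L$ in Lemma 4 so large that $\mathbb P(s'+p\sup_n\Delta_n\ge0)\le\frac14$ when $s<-L$. By (iv), adding $\Delta_n$ to $y$ raises $H^*$ by at most $\Delta_n$. It lowers $H^*$ by at least $\Delta_n$ when $s'+p\Delta_n<0$. So, outside $\mathcal C$,
$$\mathbb E_n(H^*_{n+1}-H^*_n)\le\max(\Delta_n-a',\,-\Delta_n/2).$$
Moreover $H^*\ge|y|$, $H^*$ is bounded on $\mathcal C$, and its increments are at most $C\log W$ in absolute value. We apply Lemma 2 in three cases.

- Under (Int), $\Delta_n\sim\frac\gamma{2p}n^{\gamma-1}$. Hence $|y_n|=O(n^{1-\gamma}\log n)$, which is $o(\log r_n)$ since $\gamma>\frac12$.
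- Under (Exp) with $\beta<a$, take $a'>\beta$. Then $|y_n|=O(\log n)$.
- Under (Exp) with $\beta\ge a$, use $H_n^*-(\beta-a'+\epsilon)n$. Letting $a'\to a$ and $\epsilon\to0$ gives $\limsup|y_n|/n\le\beta-a$.

Since $\log R_n=y_n-\frac1{2p}\log r_n$, all the claims follow. □

## 3 Polynomial number of resamplings: end of the proof

To prove (b), fix $H$ from Lemma 4 with $a'=a/2$. We first establish
$$\mathbb P(|y_n|>u)\le Cu^{-1/2}\qquad(1\le u\le n^{1/8}),\tag{7}$$
which implies tightness.

If $b>0$, the drift of $H^*$ outside $\mathcal C$ is at most $\Delta_n-\min(a',qb)$, and (7) follows from Lemma 2. If $b=0$, the step-size makes long excursions to very small values, during which $y$ hardly moves. We must show that the excursion in progress at time $n$ is unlikely to have a large $|y|$. We start by counting the visits to $\mathcal C$.

**Lemma 5.** *Under (Pol) with $b=0$, the mean number of visits to $\mathcal C$ up to time $n$ is at most $C\sqrt n$.*

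**Proof.** Put $\alpha=\min(1,p)$ and $\iota=\alpha/2$.

**Step 1: a random recursion.** Let $(D_j,W_j,\eta_j)_{j\ge0}$ come from consecutive iterations. Put
$$T_j=\sum_{k<j}D_k,\qquad B_j=W_j+(W_j/\eta_j)^{1/2},\qquad Y_i=\sum_{j\le i}e^{\iota T_j}B_j.$$
We claim that, for some $\Lambda\ge1$ and all large $n$,
$$\sum_{i<n}\mathbb P(Y_i\le\Lambda)\ge c\sqrt n.\tag{8}$$
By time reversal, $Y_i$ has the law of $X_i$, where $X_0=B_0$ and $X_i=B_i+e^{\iota D_i}X_{i-1}\ge1$. Since $\mathbb ED=0$, the drift of $\log X$ is at most $\mathbb E[B_0e^{-\iota D_0}]/X\le C/X$. As $X\to\infty$, the drift of $X^{-1/2}$ is asymptotic to $(\mathbb Ee^{-\iota D/2}-1)X^{-1/2}$, and this coefficient is positive.

So, for large $\Lambda$, the drift of $\log X-X^{-1/2}$ is at most $C\,1_{X\le\Lambda}$. On the other hand, $\mathbb E\log X_n\ge\iota\,\mathbb ET_n^+\ge c\sqrt n$ by the central limit theorem. Summing the drifts proves (8).

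**Step 2: leaving $\mathcal C$.** Consider times in $[n,4n]$, where $\ell_k/\ell_n$ is bounded below. Measure lengths in units of $\ell_n$. On $\mathcal C$ we have $R\le e^A$ and $\sigma\ge\sigma_*$, for a constant $\sigma_*>0$.

Since $D$ is centered and not identically zero, some event $\{D\le-c_0,\ W\le W_0\}$ with $c_0>0$ has positive probability. Put $R_0=e^A(1+W_0/(1-e^{-c_0}))$. While $R\le R_0+2$, we have
$$\rho e^{py}\le C\sigma R^{p-1}\le C_*\sigma^\alpha.\tag{9}$$
Start in $\mathcal C$, and require at each iteration that $D\le-c_0$, $W\le W_0$ and $\eta>C_*e^AW_0$. By induction the rankings are blind, $\sigma$ decreases geometrically, and $R\le R_0$. So for each $\epsilon>0$ there is $j_0$ such that, with probability bounded below, $\sigma\le\epsilon$ and $\|x\|\le R_0$ after $j_0$ iterations.

**Step 3: staying out.** Choose $\epsilon$ with $\epsilon\Lambda^{1/\iota}<\min(1,\sigma_*)$ and $C_*\epsilon^\alpha\Lambda^2<1$. Number the subsequent iterations from $0$. On $\{Y_i\le\Lambda\}$,
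$$\sum_{j\le i}e^{T_j}W_j\le\Lambda^{1/\iota},\qquad e^{\alpha T_j}W_j\le\Lambda^2\eta_j\quad(j\le i).$$
By induction, using (9) and Lemma 1(i), iterations $j=0,\dots,i$ are blind and satisfy $\sigma\le\epsilon e^{T_j}<\sigma_*$ and $R\le R_0+2$. In particular they lie outside $\mathcal C$.

**Step 4: counting.** Say that a visit at time $k\in[n,2n)$ *covers* the time $k+j_0+i$, where $0\le i<n$, if no visit occurs in $[k+j_0,k+j_0+i]$. By Steps 1–3, each visit covers at least $c\sqrt n$ times in conditional mean. Each time is covered by at most $j_0$ visits, and covered times are at most $4n$. So the mean number of visits in $[n,2n)$ is at most $C\sqrt n$. Sum over dyadic intervals. □

**Proof of Theorem 2(b).** Steps 1–3 prove (7) for $b=0$. Step 4 applies to every $b\ge0$.

**Step 1: moment sums.** The sums of $\Delta_k$ over dyadic intervals are bounded, so $\sum_{k\le n}\Delta_k\sqrt k\le C\sqrt n$. Write $1_k$ for the indicator of a visit to $\mathcal C$ at time $k$. Lemma 4 gives
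$$\mathbb E_k(H_{k+1}-H_k)\le-c\,\omega_k+C1_k+C\Delta_k,$$
$$\mathbb E_k(H_{k+1}^2-H_k^2)\le-c\,\omega_kH_k+C1_k+C\Delta_kH_k+C\omega_k.$$
By Lemma 5, the first inequality yields $\mathbb EH_n+\sum_{k<n}\mathbb E\omega_k\le C\sqrt n$. The second then yields
$$\sum_{k<n}\mathbb E[\omega_kH_k]\le C\sqrt n.\tag{10}$$

**Step 2: a weighted bound.** Put $t_k=s_k^-$, so that $\omega_k=e^{-t_k/2}$. By Lemma 1(iv),
$$t_{k+1}-t_k=-D_k+\mathcal E_k-\Theta_k,\qquad\mathbb E_k|\mathcal E_k|\le C\omega_k^2,\qquad0\le\Theta_k\le p\Delta_k.\tag{11}$$
In particular $\mathbb Et_n\le C\sqrt n$. Using $t_{k+1}\le t_k+\log W$ and $|y_{k+1}-y_k|\le\omega_k^2W+\Delta_k$, we get
$$\begin{aligned}\mathbb E_k\big(|y_{k+1}|t_{k+1}-|y_k|t_k\big)&\le C|y_k|\omega_k^2+C(1+t_k)(\omega_k^2+\Delta_k)\\&\le C\omega_kH_k+C\Delta_k(1+t_k).\end{aligned}$$
Summing and using (10),
$$\mathbb E[\,|y_n|\,t_n]\le C\sqrt n.\tag{12}$$

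**Step 3: the weight is rarely small.** Let $h=\frac12\log n$. If $t_k\le h$, then $1\le n^{1/4}\omega_k$. If $t_k>h$, then $\omega_k^2\le n^{-1/4}\omega_k$. By Step 1,
$$\sum_{k<n}\mathbb P(t_k\le h)\le Cn^{3/4},\qquad\sum_{k<n}\mathbb E\big[|\mathcal E_k|1_{t_k>h}\big]\le Cn^{1/4}.$$
Convexity of $t\mapsto(t-h)^+$ gives $t_n\ge\sum_{k=j}^{n-1}1_{t_k>h}(t_{k+1}-t_k)$ for each $j\le n$. So, by (11),
$$t_n\ge\max_{j\le n}\sum_{k=j}^{n-1}(-D_k)-\Xi,$$
where
$$\Xi=\max_{j\le n}\Big|\sum_{k=j}^{n-1}D_k1_{t_k\le h}\Big|+\sum_{k<n}\big(|\mathcal E_k|1_{t_k>h}+p\Delta_k\big).$$
Doob's $L^2$ inequality gives $\mathbb E\,\Xi\le Cn^{3/8}$.

We use the following classical bound [15]. For a centered random walk with finite positive variance, the maximum of the first $n$ partial sums is at most $v\ge0$ with probability at most $C(1+v)/\sqrt n$. Apply it to the reversed walk. With $v=\sqrt{n/u}$ and $1\le u\le n^{1/8}$,
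$$\mathbb P(t_n\le v)\le\frac{C(1+2v)}{\sqrt n}+\frac{Cn^{3/8}}v\le Cu^{-1/2}.$$
By (12), $\mathbb P(|y_n|>u,\ t_n>v)\le C\sqrt n/(uv)=Cu^{-1/2}$. This proves (7).

**Step 4: the almost sure bound.** By Lemma 4(i) and (ii), there is $\theta_0>0$, independent of $K$ and $\zeta$, such that outside $\mathcal C$
$$\mathbb Ee^{\theta_0\delta H}\le1-c\,\theta_0\omega+C\theta_0^2\omega^2\le1.$$
Hence, in every state, $\mathbb E_ke^{\theta_0H_{k+1}}\le e^{C\Delta_k}(e^{\theta_0H_k}+C)$.

Fix $\epsilon\in(0,1)$ and put $n_i=\lceil\exp((1+\epsilon)^i)\rceil$. By (7) and Borel–Cantelli, $|y_{n_i}|\le\epsilon\log n_i$ for large $i$. On $[n_i,n_{i+1}]$, the process
$$(\ell_k/\ell_{n_i})^Ce^{\theta_0H_k}+C(n_{i+1}-k)$$
is a nonnegative supermartingale. It exceeds $i^2$ times its initial value with probability at most $i^{-2}$. So almost surely, for large $i$, we have $e^{\theta_0H_k}\le n_i^{1+C'\epsilon}$ throughout this interval, with $C'$ independent of $\epsilon$. Thus $\limsup|y_n|/\log n\le1/\theta_0$, and we may take $C_0=1/\theta_0$. □

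**Proof of Theorem 2(c).** Let $(\tilde x_n,\tilde\sigma_n)$ be the run that always uses $\pi^0$. Almost surely $\frac1n\log\tilde\sigma_n\to b<0$ and $W_n=e^{o(n)}$, so $\tilde x_n$ has a limit $\tilde x_\infty$. The law of $\tilde x_\infty-x_1$ is rotation invariant and $x_1\neq0$, so $\tilde x_\infty\ne0$ almost surely.

The numbers $v_n=\sqrt{r_n}\,\tilde\sigma_n\tilde R_n^{p-1}W_n$ are therefore summable. They are independent of the sequence $(\eta_n)$. Given them, the event $\{\eta_n>v_n\text{ for all }n\}$ has probability $\prod_n\mathbb P(\eta>v_n)>0$. On this event the two runs coincide, by Lemma 1(i). □

## 4 Consequences for classical evolution strategies

The first corollary shows that the slopes hold for all offspring, not only the best ones.

**Corollary 1: slopes of the evaluated points.** *Theorem 2(a) and (b) remain true, with a larger $C_0$, when $R_n$ is replaced by $\|x_n+\sigma_nu_j\|$ for any $u_j\not\equiv0$. If every $M_\pi$ has a bounded density, they also hold for $\|x_{n+1}\|$.*

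**Proof.** Let $\|x\|+\rho=1$, let $t$ be small, and let $u$ have a bounded density and a finite mean. If $\rho\ge\sqrt t$, then $\mathbb P(\|x+\rho u\|\le t)\le Ct^{d/2}$. If $\rho<\sqrt t$, this event forces $\|u\|\ge1/(2\sqrt t)$, so its probability is at most $C\sqrt t$. Also $\|x+\rho u\|\le1+\|u\|$.

Hence $\log(\|x_n+\sigma_nu\|/R_n)$ has uniformly exponential tails. It is tight, and eventually at most $C\log n$ in absolute value, with $C$ independent of the rule. Apply this to $u_j$, or to each $M_\pi$. □

We now give two strategies for which no hypothesis is left to check.

- **The (1+1)-ES with a success rule**, with the parent re-evaluated. Here $u_1=0$ and $u_2$ is standard Gaussian. The pair $(M,\Gamma)$ is $(u_2,\alpha_+)$ if the offspring wins and $(0,\alpha_-)$ otherwise, where $0<\alpha_-<1<\alpha_+\alpha_-$. The one-fifth rule is the case $\alpha_-=\alpha_+^{-1/4}$.
- **The $(\mu/\mu,\lambda)$-ES of [10].** The $u_j$ are standard Gaussian, $\mu\le\lambda/2$, and the weights $v_1\ge\dots\ge v_\mu>0$ sum to $1$. With $Y_\pi=\sum_iv_iu_{\pi(i)}$,
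$$M_\pi=c_mY_\pi,\qquad\log\Gamma_\pi=\frac1{2d_\sigma}\Big(\frac{\|Y_\pi\|^2}{d\|v\|^2}-1\Big).$$
The weights are taken so that $g>0$, for instance $\mu=1$ and $\lambda=3$.

**Corollary 2: regret slope $-1/2$.** *Consider either (i) the (1+1)-ES on any member of an admissible family, or (ii) the $(\mu/\mu,\lambda)$-ES on a positive definite quadratic form, with $c_m$ small enough and then $d_\sigma$ large enough. Under (Int), and under (Exp) with $\zeta$ close enough to $1$,*
$$\frac{\log f(x_n)}{\log e_n}\to-\frac12\quad\text{almost surely.}$$
*Under (Pol), the conclusions of Theorem 2(b) hold.*

Case (i) covers every strongly convex function with Lipschitz gradient. Case (ii), on the sphere, proves Conjecture 2 of [3], with probability one.

**Proof.** *Case (ii).* Here $b=0$, and the moment assumption holds once $d\,d_\sigma>27$. We use [10, Proposition 2.1 and Theorem 2.2], which build on [9]. For small $c_m$ and large $c_md_\sigma$, they state that $\frac1n\log\|x_n\|$ and $\frac1n\log\sigma_n$ converge almost surely, without noise, to one negative constant, from every start with $x_1\ne0$. A start at $0$ gives $x_2\neq0$ almost surely. So (H1) holds, and Theorem 2 and Corollary 1 apply.

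*Case (i).* Here $g=b=\frac12\log(\alpha_+\alpha_-)>0$. We check (H1) by the method of [11]. Consider a noise-free run with $x_1\neq0$. Put $F=\frac1p\log f(x)$, $t=\log\sigma-F$ and $\Pi=-\delta F\ge0$.

The success probability tends to $\frac12$ as $t\to-\infty$. It is at most $C(\|x\|/\sigma)^d$, so it tends to $0$ as $t\to+\infty$. Hence $\mathbb E|t+\log\Gamma|-|t|\le-c$ for large $|t|$. For bounded $|t|$, compactness and $\nabla f\ne0$ give $\mathbb E\min(\Pi,1)\ge c$. Now, for $0<\epsilon<1$,
$$\delta(F+\epsilon|t|)\le-(1-\epsilon)\min(\Pi,1)+\epsilon\big(|t+\log\Gamma|-|t|\big).$$
The right side is bounded. For small $\epsilon$, its mean is at most some $-c'<0$ in every state. The martingale law of large numbers gives $\limsup\frac1n\log\|x_n\|\le-c'$.

Put $a=\frac12\min(c',|\log\alpha_-|)$. The success probabilities are summable over the iterations with $\sigma_n\ge e^{-an}$. By the conditional Borel–Cantelli lemma, all but finitely many of these iterations fail. Since $\alpha_-e^a<1$, the sequence $\sigma_ne^{an}$ is bounded. From $x_1=0$, every iteration fails. This proves (H1).

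Theorem 2 now applies, and gives the upper bound on $\|x_n\|\le R_n$. The parent is either $x_1$ or an earlier offspring, so Corollary 1 gives the matching lower bound. □

## 5 Conclusion

We have determined log-log slopes of evolution strategies with non-adaptive resampling, including the regimes where misrankings never stop.

**Log-log convergence.** Under (H1) and (H2), the sign of $b$ decides whether slow rules work. If $b\ge0$, all three rules converge, at least in probability, for every choice of their parameters. If $b<0$, every subexponential rule fails with positive probability.

**Slope in log-log convergence.** For $b\ge0$ the picture is as follows.

- Exponential rules have slope $-\frac1{2p}$ when $\log\zeta\le2pa$. This threshold is exact under scale invariance.
- Intermediate rules have slope $-\frac1{2p}$ without any knowledge of $a$, $p$ or $d$.
- Polynomial rules have typical slope $-\frac\zeta{2p(\zeta+1)}$, so the value conjectured in [1] is approached only as $\zeta\to\infty$. The rule $r_n=n^2$ has slope $-\frac1{3p}$. These are asymptotic values; the finite-run estimates in [1] are steeper.

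**Further work.** For adaptive step-sizes, we have only bounds on the uniform slope of polynomial rules and on the slope of exponential rules above the threshold. Dimension one, evolution paths and covariance matrix adaptation are outside our setting.
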